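# Truthful Auctions for Size-Interchangeable Bidders, with Near-Optimal Approximation of Welfare and Revenue

Claude

*Autonomous unpublished manuscript*

A size-interchangeable bidder earns a fixed reward upon receiving a fixed number of goods, in any combination of the types it finds acceptable. Areyan Viqueira, Greenwald, and Naroditskiy introduced these bidders under complete information and left their mechanism design open. We give polynomial-time truthful auctions for the case where acceptable types, demands, and rewards are all private.

Let $n$ be the number of types, $S$ the total supply, and $I^*$ the largest demand. Our first auction is deterministic and approximates welfare within $\min\{I^*,\sqrt S\}$. It commits greedily to who wins, but postpones deciding what each winner receives.

Our second auction is randomized, and truthful for every outcome of its coins. Its expected welfare is within $O(\min\{I^*,\sqrt n\})$ of optimal, however large the supplies. Its expected revenue is within $O(\sqrt n+\log S)$ of the optimal welfare of the market without its highest bidder.

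Unless NP $\subseteq$ BPP, the dependence on $I^*$ is optimal up to a constant factor, and the exponents of $S$ and $n$ are optimal, even without incentive constraints. The logarithm is necessary for this revenue benchmark. We do not obtain the $\sqrt n$ bound deterministically.

## 1 INTRODUCTION

In a **centralized combinatorial matching market** (CCMM), a seller holds copies of $n$ types of goods, $S$ copies in all, and $m$ bidders compete for bundles of them. A **size-interchangeable** (SI) bidder $j$ accepts a set $E_j$ of types, needs $I_j$ acceptable copies, and earns $R_j$ if it gets them. An advertising campaign with a target audience and a required number of impressions is an example.

Areyan Viqueira et al. [2017] introduced these valuations. They gave a greedy algorithm with welfare ratio $m\sqrt{I^*}$, where $I^*=\max_j I_j$, and a heuristic for maximizing revenue subject to winners being envy-free. Both assume that the seller knows the valuations. Their concluding question is what can be done when it does not.

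For single-minded bidders, the greedy auction of Lehmann et al. [2002] is deterministic, truthful, and $\sqrt S$-approximate. An SI bidder, however, may accept exponentially many bundles, and greedy auctions generally lose truthfulness once bidders have alternatives [Lehmann et al., 2002, Borodin and Lucier, 2010]. Maximizing welfare over a fixed range of allocations is no substitute: in polynomial time it cannot achieve $S^{1-\eta}$, even for single-minded bidders, unless NP $\subseteq$ P/poly [Daniely et al., 2015].

For general valuations, the best published deterministic truthful ratio is $O(S/\log S)$ [Qiu and Weinberg, 2024]; see Qiu [2026] for a recent account. Better ratios use randomization, which gives $O(\sqrt S)$ [Lavi and Swamy, 2005, Dobzinski et al., 2006], or weaker incentive guarantees [Babaioff et al., 2009, Eliaz and Gonen, 2026]. Moreover, a bound in $S$ says little about a market with a hundred types of impressions and millions of copies.

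In this paper, we address both difficulties for SI bidders. We first give a deterministic truthful auction with ratio $\min\{I^*,\sqrt S\}$. It accepts a bidder whenever the bidders accepted so far can be rearranged to make room. Committing to who is served, rather than how, is familiar from priority matching with dichotomous preferences [Bogomolnaia and Moulin, 2004, Roth et al., 2005]. Dughmi and Ghosh [2010] study private edge sets without money, and Jain et al. [2012] use greedy acceptance with reallocation in truthful deadline scheduling. We show that an *exact* feasibility test makes critical payments truthful in all three parameters, for arbitrary sets $E_j$.

We then remove the dependence on supply. A randomized truthful auction obtains an $O(\sqrt n)$ approximation of welfare. It also collects, in expectation, an $\Omega(1/(\sqrt n+\log S))$ fraction of the optimal welfare without the highest bidder. The combination of a second-price auction with prices learned from a sample is due to Dobzinski et al. [2006]. Our addition is a rehearsal of the sale on a second sample, which determines which types to sell whole and which to divide.

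Section 2 presents the model. Sections 3 and 4 present the two auctions. Section 5 gives stronger deterministic guarantees in two special cases, and Section 6 gives lower bounds. The two longer proofs appear in the appendix.

## 2 MODEL AND SOLUTION CONCEPTS

A **market** has a set $U$ of $n$ types and a set $C$ of $m$ bidders. Type $i$ has a public supply of $N_i\ge1$ copies, and $S=\sum_iN_i$. Numbers are encoded in binary. For sets of types and of bidders, $N(\cdot)$, $I(\cdot)$, and $R(\cdot)$ denote total supply, demand, and reward.

*Definition 2.1.* (SI valuations). Bidder $j$ privately knows $E_j\subseteq U$, an integer $I_j\ge1$, and $R_j>0$. A bundle **satisfies** $j$ if it contains at least $I_j$ copies of types in $E_j$. It is then worth $R_j$ to $j$, and otherwise it is worth 0. Utility is value minus payment.

Reports with $N(E_j)<I_j$ cannot be satisfied, and are discarded. A set of bidders is **feasible** if its members can be satisfied simultaneously. One maximum-flow computation tests feasibility and finds an integral allocation. We write OPT for the largest reward of a feasible set. We write $\mathrm{OPT}_2$ for the same quantity after one bidder of largest reward is removed.

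*Definition 2.2.* A deterministic auction is **truthful** if, whatever the others report, reporting $(E_j,I_j,R_j)$ maximizes $j$'s utility and makes it nonnegative. We also require that payments be nonnegative and that bidders who receive nothing pay nothing. A randomized auction is **universally truthful** if it is a distribution over truthful deterministic auctions.

*Example 2.3.* (Assigning goods too early). There is one copy each of $u_1$ and $u_2$. Suppose we scan bidders by decreasing reward and hand each its first available acceptable good, as Algorithm 1 of Areyan Viqueira et al. [2017] does on unit demands. Bidder 2 reports $(\{u_1\},1,1)$.

If bidder 1 accepts both goods, it receives $u_2$ with reward $1/2$, and $u_1$ with reward 2. In a truthful auction it therefore pays at most $1/2$ in both cases. But then a bidder 1 of type $(\{u_1\},1,3/4)$, who loses by telling the truth, profits by reporting $(\{u_1,u_2\},1,2)$. No payments make this rule truthful.

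## 3 POLYNOMIAL-TIME DETERMINISTIC AUCTIONS

We first choose the winners, and then find payments that support this choice.

### 3.1 Finding Allocations

---

**ALGORITHM 1:** Greedy acceptance with postponed assignment.

**Input**: Reports, and an exponent $a\in\{1/2,1\}$
**Output**: Winners $W$ and their bundles

1. Order bidders by decreasing **score** $R_j/I_j^a$, breaking ties by index. Set $W=\emptyset$.
2. For each $j$ in this order, add $j$ to $W$ if $W\cup\{j\}$ is feasible.
3. Output any allocation that gives each $j\in W$ exactly $I_j$ copies, all from $E_j$.

---

THEOREM 3.1. *Algorithm 1 satisfies $\mathrm{OPT}\le I^*R(W)$ for both exponents. For $a=1/2$, it also satisfies $\mathrm{OPT}\le\sqrt S\,R(W)$.*

PROOF. We combine a standard exchange argument [Mestre, 2006] with the estimate of Lehmann et al. Split each bidder $j$ into $I_j$ unit requests. The sets of requests that can be matched to distinct acceptable copies form a transversal matroid.

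During the scan, maintain a set $O$ of unscanned bidders such that $W\cup O$ is feasible. Initially $O$ is an optimal set. When some $j\in O$ is scanned, it is accepted. We remove it from $O$ and set $D_j=\{j\}$.

When some $j\notin O$ is accepted, extend the requests of $W\cup\{j\}$ to a maximal independent set using requests of $O$. This set has at least $I(W)+I(O)$ elements, so it omits at most $I_j$ requests of $O$. Let $D_j$ consist of their owners, and remove $D_j$ from $O$.

The sets $D_j$ partition the optimal set. Each has at most $I_j$ members, none with a higher score than $j$. For $a=1$, it follows that $R(D_j)\le (R_j/I_j)I(D_j)\le I^*R_j$. For $a=1/2$, the Cauchy-Schwarz inequality gives

$$R(D_j)\le\frac{R_j}{\sqrt{I_j}}\sum_{k\in D_j}\sqrt{I_k}\le R_j\sqrt{I(D_j)}\le R_j\min\{I^*,\sqrt S\}.$$

Summing over $j\in W$ proves both claims. □

### 3.2 Finding Truthful Payments

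Fix bidder $j$ and the other reports, and run the scan without $j$. Let $z_1\ge\dots\ge z_h$ be the scores encountered, and set $z_{h+1}=0$. Let $A_t$ be the accepted set after $t$ steps, so that $\emptyset=A_0\subseteq\dots\subseteq A_h$.

For a request $(E,I)$ with $N(E)\ge I$, let $t(E,I)$ be the largest $t$ such that the request is feasible together with $A_t$. Define the **critical payment**

$$\tau(E,I)=I^a z_{t(E,I)+1}.$$

Bidder $j$ wins exactly when at most $t(E,I)$ others precede it. Thus it wins if $R>\tau(E,I)$ and loses if $R<\tau(E,I)$. Each winner pays $\tau$, which takes one additional scan to compute.

LEMMA 3.2. *If $j$ wins with report $(E,I,R)$, then every member of $A_{t(E,I)}$ also wins.*

PROOF. Write $t=t(E,I)$. We show by induction that the first $t$ other bidders receive the same decisions as in the scan without $j$. A bidder rejected there is still rejected, since adding $j$ cannot restore feasibility. A bidder accepted there is still accepted, since the set now being tested lies within the feasible set $A_t\cup\{j\}$. □

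THEOREM 3.3. *Algorithm 1 with critical payments is truthful for SI bidders.*

PROOF. Let $(E,I,R)$ be $j$'s true type. If $N(E)<I$, no report gives positive utility. Otherwise, the truth gives utility $\max\{0,R-\tau(E,I)\}$.

A report $(E',I',R')$ can give positive utility only if it wins a bundle that satisfies the true type. That bundle has exactly $I'$ copies, so $I\le I'$. By Lemma 3.2, the same allocation satisfies all of $A_{t(E',I')}$. Hence the true request is feasible together with this set, and $t(E,I)\ge t(E',I')$.

Together, these inequalities give $\tau(E,I)\le\tau(E',I')$. The report's utility is therefore at most $R-\tau(E,I)$. □

*Remark 3.4.* This proof applies to any bidder with one reward and a private family of acceptable bundles, all of one size $I_j$, provided feasibility is tested exactly. With $a=1/2$, the ratio is then at most $1+\min\{I^*,\sqrt S\}$. Indeed, the optimal bundle of a rejected bidder must intersect the final bundle of an earlier winner. Each winner $j$ is charged by at most $I_j$ such bidders, and possibly by itself, and the same estimate applies. With explicitly listed goods, matroid union makes the test polynomial for bidders who need a basis of a private matroid.

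### 3.3 The Effect of the Number of Types

When $a=1$, the loss can be attributed to at most $n$ bidders. A **prefix** is an initial segment of the scanning order.

LEMMA 3.5. *Run Algorithm 1 with $a=1$. Let $O$ be feasible, and let $Y$ be an allocation giving each $j\in O$ exactly $I_j$ acceptable copies. There are a set $J\subseteq O$ and distinct types $i(j)$, for $j\in J$, such that $j$ uses $i(j)$ in $Y$, and every prefix $P$ satisfies*

$$\max\Big\{I(O\cap P),\ \sum_{j\in J\cap P}N_{i(j)}\Big\}\le I(W\cap P)+I(J\cap P).\tag{1}$$

*In particular, $|J|\le n$ and $R(W)\ge R(O\setminus J)$.*

PROOF. (Sketch) Each rejection exposes a set of types that the accepted bidders nearly exhaust. Leftover supply is subadditive over these sets, and we need only count rejections that contribute a new type. □

The full proof is in the appendix.

## 4 WELFARE AND REVENUE WITH ARBITRARY SUPPLIES

We now seek a welfare ratio that depends only on $n$, together with a revenue guarantee.

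### 4.1 Problem Definitions

*Example 4.1.* (Whole or divided). Type $z$ has one copy, and the other $n-1$ types have $n$ copies each. One of the latter is called $c$. All bidders have demand $n+1$ and reward 1. Bidder 1 accepts $c$ and $z$. Each of $n-2$ further bidders accepts $c$ and a type of its own.

The further bidders are jointly feasible, since each needs just one copy of $c$. Bidder 1 needs every copy of $c$. Algorithm 1 accepts bidder 1 and loses a factor of $n-2$, and no score based on rewards and demands does better.

The seller must therefore learn which types to divide. For arbitrary single-minded multi-unit demands, no efficient method achieves ratio $n^{1-\eta}$ unless NP $\subseteq$ BPP. Given a graph on $n$ vertices, supply $n$ copies of each vertex, and let bidder $v$ require all copies of $v$ and one copy of each neighbor. The feasible sets are then the independent sets. Our analysis consequently has to use interchangeability.

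For revenue, no truthful auction can guarantee a fixed fraction of a lone bidder's reward. As is usual in prior-free auctions [Goldberg et al., 2006], we discount the highest bidder, and we use $\mathrm{OPT}_2$ as the benchmark. Up to that one reward, $\mathrm{OPT}_2$ bounds the revenue of every individually rational outcome. This includes the restricted envy-free pricings of Areyan Viqueira et al. [2017].

### 4.2 Computing Outcomes

Write $s=\lceil\sqrt n\rceil$ and $L=1+\lceil\log_2S\rceil$. We use two posted-price sales. In both, participants arrive in index order. Each buys a cheapest available satisfying bundle, provided it costs at most its reward.

- In the **whole sale** at price $p$, all copies of a type are sold together for $p$.
- In the **divided sale** with parameters $(\Gamma,p,\pi)$, types outside $\Gamma$ are sold whole for $p$. Copies of a type $i\in\Gamma$ are sold individually for $\pi/N_i$. Each purchaser also pays a fee of $p$.

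A cheapest bundle is easy to find. For each number $f$, take the $f$ largest available acceptable types that are sold whole, and cover any deficit with the cheapest acceptable individual copies. Then choose the best $f$.

---

**ALGORITHM 2:** Auction for arbitrary supplies.

**Input**: Reports
**Output**: An allocation and payments

Label each bidder, independently and uniformly, a *sampler*, a *prober*, or a *buyer*. Let $v$ be the largest reward of a sampler, and let $p=v/s$. Simulate the whole sale at price $p$ on the probers, and let $\Gamma$ be the set of types sold. Execute one of seven equally likely options.

- **Option 1.** Sell all goods together in a second-price auction among all bidders.
- **Option 2.** Run Algorithm 1 with $a=1$ and critical payments on all bidders.
- **Option 3.** Draw $q$ uniformly from $\{v,v/2,\dots,v/2^{L-1}\}$. Run Algorithm 1 with $a=1$ on the non-samplers with $R_j\ge qI_j$. Winners pay the larger of $qI_j$ and their critical payment.
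- **Option 4.** Carry out the simulated sale to the probers.
- **Options 5–7.** Give the probers nothing. Run the divided sale on the buyers, with $\pi=p$, $sp$, and $s^2p$, respectively.

If there is no sampler, options 3–7 sell nothing.

---

THEOREM 4.2. *For SI bidders, Algorithm 2 is universally truthful and runs in polynomial time. It satisfies*

$$\mathbb E[\text{welfare}]\ge\frac{\mathrm{OPT}}{O(\min\{I^*,\sqrt n\})},\qquad \mathbb E[\text{revenue}]\ge\frac{\mathrm{OPT}_2}{O(\sqrt n+\log S)}.$$

PROOF. (Sketch) Half the reward of any feasible set can be obtained by giving each winner some whole types and a portion of just one shared type. Few buyers can afford a bundle of whole types avoiding $\Gamma$, since each such bidder was equally likely to be a prober and enlarge $\Gamma$. Hence, up to a loss that option 4 pays for, the shared types that matter lie in $\Gamma$. Options 5–7 cover the possible values of these types in three ranges. Options 2 and 3 cover very small rewards and very large markets. □

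The full proof is in the appendix.

## 5 DETERMINISTIC RESULTS IN TWO SPECIAL CASES OF CCMMS

Algorithm 1 with $a=1$ has stronger guarantees when a good allocation does not depend on an exact fit. The conditions below concern only the comparison allocation, so truthfulness is unaffected. Both proofs use the following identity, valid for any set $Q$ of bidders:

$$R(Q)=\int_0^\infty I(Q\cap P_q)\,dq,\qquad P_q=\{j:R_j/I_j\ge q\}.\tag{2}$$

Each $P_q$ is a prefix. Let $O$ and $Y=(y_{ij})$ be as in Lemma 3.5.

### 5.1 Small Demands

THEOREM 5.1. *Let $0<\delta<1$. If $I_j\le\delta N_i$ whenever $y_{ij}>0$, then $R(W)\ge(1-\delta)R(O)$.*

PROOF. Fix a prefix $P$, and let $T$ be the right side of (1). The hypothesis and (1) give $I(J\cap P)\le\delta T$. Therefore $I(W\cap P)\ge(1-\delta)T\ge(1-\delta)I(O\cap P)$. Now apply (2). □

### 5.2 Spare Supply

THEOREM 5.2. *Let $0<\epsilon<1$. If $Y$ uses at most $(1-\epsilon)N_i$ copies of each type $i$, then $R(W)\ge\epsilon R(O)$.*

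PROOF. Fix a prefix $P$, and let $u_i$ be the number of copies of $i$ assigned to $W\cap P$. A rejected $j\in O\cap P$ has $\sum_{i\in E_j}(N_i-u_i)<I_j$, since otherwise it would have been accepted. Hence

$$I_j-\sum_i\frac{y_{ij}}{N_i}u_i=\sum_i\frac{y_{ij}}{N_i}(N_i-u_i)\le(1-\epsilon)I_j.$$

Summing over these bidders gives

$$\epsilon\, I((O\setminus W)\cap P)\le(1-\epsilon)\sum_iu_i=(1-\epsilon)I(W\cap P).$$

Thus $\epsilon I(O\cap P)\le I(W\cap P)$, and (2) applies. □

## 6 LOWER BOUNDS

We use two published results. For every $\eta>0$, approximating maximum independent set on $\nu$ vertices within $\nu^{1-\eta}$ is NP-hard [Zuckerman, 2007]. For every $\eta>0$ and all large $k$, approximating $k$-dimensional matching within $k/(12+\eta)$ in polynomial time is impossible unless NP $\subseteq$ BPP [Lee et al., 2025]. The reductions below are standard or immediate.

PROPOSITION 6.1. *Unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm for SI bidders has welfare ratio $o(I^*)$, $S^{1/2-\eta}$, or $n^{1/2-\eta}$ for a fixed $\eta>0$, or ratio $o(1/\epsilon)$ in the setting of Theorem 5.2. Unconditionally, for $S\ge2$, no universally truthful auction guarantees expected revenue greater than $\mathrm{OPT}_2/\ln S$.*

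PROOF. Give all types unit supply and all bidders unit reward, and set $I_j=|E_j|$. Feasible sets are then set packings, which gives the claim for $I^*$. Taking vertices as bidders and their incident edges as goods encodes independent set with $n=S\le\nu^2$ [Lehmann et al., 2002]. On these instances, repetition turns a guarantee in expectation into one with high probability, losing a factor of two.

For spare supply, take an instance of $k$-dimensional matching and let $\epsilon=1/(2k+1)$. Give each type $2k+1$ copies, and each bidder demand $2k^2$. Disjoint sets can be served with $2k$ copies per type. Two intersecting sets contain at most $(2k-1)(2k+1)<4k^2$ copies, so they cannot both win.

Finally, take one type with $S$ copies, and $S$ bidders of demand 1. Draw rewards independently with $\Pr[R_j\ge x]=1/x$ for $1\le x\le S$, and $R_j\le S$. Given the coins and the other reports, each bidder faces a fixed price, so its expected payment is at most 1. Expected revenue is thus at most $S$, whereas $\mathbb E[\mathrm{OPT}_2]\ge S(1+\ln S)-S=S\ln S$. □

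Revenue is at most welfare, and $\mathrm{OPT}_2\ge\mathrm{OPT}-1$ on the packing instances. The exponent of $n$ is therefore optimal for revenue as well.

## 7 CONCLUSION AND FUTURE DIRECTIONS

For SI bidders, a deterministic truthful auction matches the computational limits on welfare in terms of demand, up to a constant, and in terms of total supply, in the exponent. A randomized auction attains the optimal exponent in the number of types, for both welfare and revenue against $\mathrm{OPT}_2$.

Two questions remain. First, we do not know whether a deterministic truthful auction can achieve $O(\sqrt n)$ with arbitrary supplies. Example 4.1 shows that changing the score in Algorithm 1 will not do. Second, our payments are not anonymous item prices, so our outcomes need not be restricted envy-free pricings.

## REFERENCES

- E. Areyan Viqueira, A. Greenwald, V. Naroditskiy. 2017. On approximate welfare- and revenue-maximizing equilibria for size-interchangeable bidders. arXiv:1708.03097.
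- M. Babaioff, R. Lavi, E. Pavlov. 2009. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. *JACM*.
- A. Bogomolnaia, H. Moulin. 2004. Random matching under dichotomous preferences. *Econometrica*.
- A. Borodin, B. Lucier. 2010. On the limitations of greedy mechanism design for truthful combinatorial auctions. *ICALP*.
- A. Daniely, M. Schapira, G. Shahaf. 2015. Inapproximability of truthful mechanisms via generalizations of the VC dimension. *STOC*.
- S. Dobzinski, N. Nisan, M. Schapira. 2006. Truthful randomized mechanisms for combinatorial auctions. *STOC*.
- S. Dughmi, A. Ghosh. 2010. Truthful assignment without money. *EC*.
- L. Eliaz, R. Gonen. 2026. One agent short of truthful: Near-optimal multi-minded combinatorial auctions beyond VCG. arXiv:2612.35962.
- A. Goldberg, J. Hartline, A. Karlin, M. Saks, A. Wright. 2006. Competitive auctions. *Games and Economic Behavior*.
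- V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. 2005. On profit-maximizing envy-free pricing. *SODA*.
- N. Jain, I. Menache, J. Naor, J. Yaniv. 2012. Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters. *SPAA*.
- D. Karger, P. Klein, R. Tarjan. 1995. A randomized linear-time algorithm to find minimum spanning trees. *JACM*.
- R. Lavi, C. Swamy. 2005. Truthful and near-optimal mechanism design via linear programming. *FOCS*.
- E. Lee, O. Svensson, T. Thiery. 2025. Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. *STOC*.
- D. Lehmann, L. O'Callaghan, Y. Shoham. 2002. Truth revelation in approximately efficient combinatorial auctions. *JACM*.
- J. Lenstra, D. Shmoys, É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*.
- F. Qiu. 2026. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773.
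- F. Qiu, S. M. Weinberg. 2024. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. *STOC*.
- A. Roth, T. Sönmez, M. U. Ünver. 2005. Pairwise kidney exchange. *Journal of Economic Theory*.
- D. Zuckerman. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*.

# APPENDIX

## Proof of Lemma 3.5

For a set $A$ of bidders and a set $Z$ of types, define the slack

$$\sigma_A(Z)=N(Z)-I(\{j\in A:E_j\subseteq Z\}).$$

By Hall's theorem, $A$ is feasible exactly when $\sigma_A\ge0$. The function $\sigma_A$ is submodular and vanishes on $\emptyset$, so it is subadditive when $A$ is feasible. It can only decrease as $A$ grows.

If $j$ is rejected when the accepted set is $A$, some $Z_j\supseteq E_j$ has $\sigma_A(Z_j)<I_j$. Start with $J=Z=\emptyset$, and go through the rejected members of $O$ in scanning order. If $j$ uses a type outside $Z$ in $Y$, call one such type $i(j)$, add $j$ to $J$, and replace $Z$ by $Z\cup Z_j$. The types $i(j)$ are distinct, because $i(j)\in Z_j$.

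Fix a prefix $P$, and now let $Z=\bigcup_{j\in J\cap P}Z_j$. Subadditivity gives $\sigma_{W\cap P}(Z)\le I(J\cap P)$. Equivalently,

$$N(Z)+I(\{j\in W\cap P:E_j\not\subseteq Z\})\le I(W\cap P)+I(J\cap P).$$

The left side is at least $\sum_{j\in J\cap P}N_{i(j)}$. It is also at least $I(O\cap P)$. Indeed, the members of $O\cap P$ whose $Y$-bundles lie within $Z$ demand at most $N(Z)$ in total. By construction, every other member was accepted and has $E_j\not\subseteq Z$.

This proves (1). It follows that $I((O\setminus J)\cap P)\le I(W\cap P)$ for every prefix, and (2) gives $R(O\setminus J)\le R(W)$. □

## Proof of Theorem 4.2

*Truthfulness.* Fix all coins. Option 1 is a second-price auction, and option 2 is covered by Theorem 3.3. In the remaining options, samplers receive nothing, and nobody else affects $v$.

In option 3, the threshold payment is $\max\{\tau(E,I),qI\}$. The proof of Theorem 3.3 shows that a misreport that wins a satisfying bundle lowers neither term. In option 4, each prober faces a menu independent of its report and gets its favorite entry. The same holds for buyers in options 5–7, where probers receive nothing. Every step takes polynomial time.

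*Setup.* With at most one bidder, option 1 suffices. Otherwise, let $b_1,b_2$ be the bidders with the two largest rewards, $V_1\ge V$, where $b_1$ is the bidder removed in $\mathrm{OPT}_2$.

Let $\mathcal E$ be the event that $b_2$ is a sampler and $b_1$ is not. It has probability $2/9$. Given $\mathcal E$, we have $v=V$ and $p=V/s$, and the other labels remain independent and uniform. Note that $np\le sV$.

All expectations below are conditional on $\mathcal E$. Let $\rho_k$ be the expected revenue of option $k$, and let $w$ be the welfare of option 2. Call a feasible set **ordinary** if it contains neither $b_1$ nor $b_2$. Its rewards are at most $V$.

LEMMA A.1. *If $O$ is ordinary and all its rewards are at most $r$, then*

$$R(O)\le w+nr\qquad\text{and}\qquad\tfrac23R(O)\le2L\rho_3+nr+V.$$

PROOF. The first inequality follows from Lemma 3.5. For the second, we use the usual geometric sequence of uniform prices (see Guruswami et al. [2005]).

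Fix the labels, and let $O'$ be the set of non-samplers in $O$. Apply Lemma 3.5 to $O'$ in the market of non-samplers. Option 3 with reserve $q$ runs the prefix $P_q$ of this scan, so its revenue is at least

$$q\,I(W\cap P_q)\ge q\,I((O'\setminus J)\cap P_q).$$

Sum over the $L$ values of $q$. A bidder in $O'\setminus J$ with $R_j/I_j\ge V/S$ contributes at least $R_j/2$. The members with smaller ratios have total reward at most $V$, since their total demand is at most $S$. Also, $R(J)\le nr$. The sum is thus at least $(R(O')-nr-V)/2$. Finally, $\mathbb E[R(O')]=\frac23R(O)$. □

The next lemma uses interchangeability through the forest structure of transportation solutions, as in Lenstra et al. [1990].

LEMMA A.2. *Every feasible set has a subset $Q$, with at least half its reward, admitting the following structure. Each $j\in Q$ has a set $F_j\subseteq E_j$, a **center** $c_j\in E_j$, and an integer $e_j\ge1$, with $N(F_j)+e_j\ge I_j$. The sets $F_j$ are pairwise disjoint and contain no centers. For each center $c$, we have $\sum_{j:c_j=c}e_j\le N_c$.*

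PROOF. Take an allocation of acceptable copies, and join each bidder to the types it uses. If this bipartite graph has a cycle, alternately increase and decrease the quantities along it until an edge vanishes. This preserves all totals, so we may assume that the graph is a forest.

Root each tree at a type. Let $c_j$ be the parent of bidder $j$, let $e_j$ be the quantity it takes from $c_j$, and let $F_j$ be the set of its children. Bidders have depth 1 or 3 modulo 4, and we take $Q$ to be the class of larger reward. Within one class, parents and children have different depths modulo 4, so no $F_j$ contains a center. □

LEMMA A.3. *If $O$ is ordinary, all its rewards are at least $2p$, and $R(O)\le3nV$, then*

$$R(O)\le288\,s\,(V+\rho_4+\rho_5+\rho_6+\rho_7).$$

PROOF. Take $Q\subseteq O$ from Lemma A.2. Delete every member with $R_j<2p(1+|F_j|)$. Such a member has $F_j\ne\emptyset$, and hence $R_j<4p|F_j|$. The deleted reward is at most $4np\le4sV$.

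Group the remaining bidders by center, and let $H_c$ be the total reward at center $c$. The groups with $H_c\le12p$ contribute at most $12sV$. Since $H_c\le3nV\le12s^3p$, every other group satisfies

$$12\pi<H_c\le12s\pi$$

for some $\pi\in\{p,sp,s^2p\}$. Fix one such $\pi$. Let $Q_\pi$ be the union of its groups, and let $k$ be the corresponding option. The set $Q_\pi$ does not depend on the labels.

We first bound the number $K$ of buyers $j\in Q_\pi$ for which $F_j\cup\{c_j\}$ avoids $\Gamma$. The argument is the deferred-decisions argument of Karger et al. [1995]. Reveal the labels in index order. Call a bidder other than $b_1,b_2$ *live* if, when its position is reached, it can afford a satisfying set of the whole types still unsold in the simulation.

Being live does not depend on the bidder's own label. So live probers and live buyers are equally numerous in expectation. Every live prober adds a type to $\Gamma$, and every buyer counted by $K$ is live. Hence

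$$\mathbb E[K]\le\mathbb E|\Gamma|=\rho_4/p.\tag{3}$$

Now fix the labels and run option $k$. Place each buyer $j\in Q_\pi$ in the first of the following cases that applies.

1. *$F_j\cup\{c_j\}$ avoids $\Gamma$.* There are $K$ such buyers.
2. *$F_j$ meets $\Gamma$.* There are at most $|\Gamma|$, since the sets $F_j$ are disjoint. In all later cases, $c_j\in\Gamma$ and $F_j\cap\Gamma=\emptyset$.
3. *$e_j>N_{c_j}/2$.* There is at most one per center, and so at most $|\Gamma|$.
4. *$j$ makes a purchase.* Its reward is at most $V=sp$, which is $s$ times its fee.
5. *A type in $F_j$ is sold.* Its reward is at most $s$ times that type's price, and no type is charged twice.
6. *More than half of the copies of $c_j$ are sold.* These copies earn more than $\pi/2$. The entire group at $c_j$ has reward at most $12s\pi$, which is at most $24s$ times those earnings.
7. *None of the above.* Then $F_j$ and $e_j$ copies of $c_j$ were available when $j$ arrived, and $j$ declined. Thus $R_j<p(1+|F_j|)+\pi e_j/N_{c_j}$. The first term is at most $R_j/2$, so $R_j<2\pi e_j/N_{c_j}$. At each center $c$, these rewards total at most $2\pi<H_c/6$.

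Cases 4–6 charge disjoint parts of the revenue. The buyers in $Q_\pi$ therefore have total reward at most

$$V(K+2|\Gamma|)+24s\cdot(\text{revenue of option }k)+R(Q_\pi)/6.$$

Their expected total reward is $R(Q_\pi)/3$. Taking expectations, and using (3) and $V=sp$, we obtain

$$R(Q_\pi)\le18s\rho_4+144s\rho_k.$$

Summing over the three options and restoring the discarded rewards gives

$$R(O)/2\le16sV+54s\rho_4+144s(\rho_5+\rho_6+\rho_7).\qquad\square$$

*Completing the proof.* Let $O^*$ be an ordinary set of largest reward. Then $\mathrm{OPT}\le R(O^*)+2V_1$ and $\mathrm{OPT}_2\le R(O^*)+V$. Write $\rho=V+\rho_3+\dots+\rho_7$.

If $R(O^*)>3nV$, Lemma A.1 with $r=V$ gives $R(O^*)\le\frac32w$ and $R(O^*)\le6L\rho_3+3V$.

Otherwise, split $O^*$ into the bidders with rewards below $2p$ and the rest. Apply Lemma A.1 to the first part with $r=2p$, so that $nr\le2sV$. Apply Lemma A.3 to the second part.

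In either case,

$$R(O^*)=O(w+s\rho)\qquad\text{and}\qquad R(O^*)=O((s+L)\rho).$$

Option 1 has welfare $V_1$ and revenue $V$. Each option has probability $1/7$, and $\mathcal E$ has probability $2/9$. The auction's unconditional expected revenue is therefore at least $2\rho/63$, which proves the revenue bound.

Welfare is at least revenue, so the expected welfare is $\Omega(V_1+w+\rho)=\Omega(\mathrm{OPT}/s)$. By Theorem 3.1, it is also at least $w/7\ge\mathrm{OPT}/(7I^*)$. □
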